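# Rate-optimal inference in formation models for directed networks under arbitrary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semiparametric formation model for directed networks of Qu, Chen, Yan and Chen (2024). We ask how accurately its parameters can be estimated under each individual noise distribution $F$, and whether this accuracy can be reached when $F$ is unknown. Let $\omega_F$ be the Hellinger modulus of the link function and $n$ the number of nodes. For every bounded noise distribution, the minimax rate is $\omega_F(1/n)$ for one degree parameter, $\omega_F(\log n/n)$ for all of them simultaneously, and $n^{-1/2}\omega_F(1/n)$ for the homophily parameter. The lower bounds hold when $F$ is known, and a single estimator attains all three without knowing $F$. No smoothness, symmetry or shape restriction is imposed, and $F$ may be discrete, singular or dependent on $n$. Ignorance of the noise distribution therefore costs at most a constant factor, whereas ignorance of the degree parameters can cost a factor $\sqrt n$. We give applications to confidence intervals, support recovery and testing.

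## 1. Introduction

Directed networks record who names whom as a friend, who writes to whom, and which country exports to which. In such data some nodes send or receive far more edges than others, and similar nodes are linked more often than dissimilar ones. Formation models describe this degree heterogeneity and homophily by letting an edge appear when a sum of node effects and covariate effects exceeds a latent noise.

Graham (2017) and Yan et al. (2019) took the noise to be logistic, and Dzemski (2019) took it to be normal. Toth (2017), Candelaria (2020), Gao (2020) and Zeleneev (2020) left its distribution unspecified and studied identification or homophily in undirected networks. Qu et al. (2024) treated directed networks and estimated all the parameters. They combined the special regressor transformation of Lewbel (1998, 2000) with least squares, and obtained Gaussian limits at rate $n^{-1/2}$ for the degree parameters and $n^{-1}$ for homophily. In simulations their variances exceed those of a correctly specified likelihood method by a factor of about 1.3, which they attribute to leaving the noise unspecified.

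The conditions of Qu et al. (2024) confine the noise to a bounded interval but require no smoothness of it. Many such distributions carry infinite Fisher information, including the uniform distribution in their identification example. This raises a question: *what is the best accuracy under each noise distribution that the model allows, and can one estimator reach it for all of them?*

We determine this accuracy up to constants and show that one estimator does reach it. Each degree parameter is informed by about $n$ dyads, whereas the link is informed by about $n^2$. Moreover, $e^{O(n)}$ candidate links approximate every distribution function as finely as $n$ dyads can resolve. The obstacle is that errors in the degree parameters are as large as the scale on which the link is roughly linear, so the usual likelihood expansions are unavailable. We use monotonicity and translation invariance in their place.

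The closest results on adaptation concern continuous responses, where the Hellinger modulus is the classical benchmark (Le Cam, 1973; Donoho and Liu, 1991). Compton and Valiant (2025) attained it up to logarithms for the location of a mixture of symmetric log-concave densities with a common center. They also proved that it cannot be attained adaptively over all symmetric unimodal densities. Wang and Gao (2026) removed the logarithms for symmetric unimodal densities with monotone hazard rate, and Compton and Schramm (2026) treated linear regression with symmetric log-concave mixtures. These results use one sample and need shape restrictions. In the network model, the shared link makes such restrictions unnecessary.

Our contributions are as follows.

1. One estimator attains the known-$F$ minimax rate for the degree parameters, for every $F$ and without logarithmic loss.
2. We find and attain the minimax rate for homophily. It can be polynomially slower than the rate with known degree parameters. This is an incidental parameter problem that no bias correction can remove, unlike the one in smooth models (Fernández-Val and Weidner, 2016).
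3. The rates of Qu et al. (2024) are optimal exactly when the information is finite. Our estimator also dispenses with their smoothness conditions on the covariate density.

Section 2 states the model, and Section 3 defines the modulus and the estimator. Section 4 gives the main results, Section 5 applications, and Section 6 examples. Section 7 concludes. The proofs are in the Supplementary Material that follows.

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $F_t=F(\cdot+t)$. Positive constants $c,C$ may change from line to line and depend only on $(p,\lambda,m,M)$ below. In particular, they never depend on $F$. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $n$ exceeds a constant of the same kind.

## 2. Semiparametric network formation models

For each dyad $d=(i,j)$ with $i\ne j\in[n]$, we observe $(X_d,Z_d)\in\mathbb R\times\mathbb R^p$ and

$$A_d=\mathbb I(\alpha_i+\beta_j+X_d+Z_d^\top\eta-\varepsilon_d>0).\tag{2.1}$$

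Here $\alpha$ and $\beta$ are the degree parameters, $\eta$ is the homophily parameter, and $X_d$ is the special regressor. Let $F$ be the distribution function of $\varepsilon_d$.

**Condition (C1).** The triples $(X_d,Z_d,\varepsilon_d)$ are independent and identically distributed. The noise is independent of $(X_d,Z_d)$, with $\mathbb E\varepsilon_d=0$ and $|\varepsilon_d|\le1$.

**Condition (C2).** We have $|Z_d|\le1$, and the smallest eigenvalue of $\mathrm{Cov}(Z_d)$ is at least $\lambda>0$. The conditional density of $X_d$ given $Z_d$ satisfies $f(x|z)\le M$ everywhere and $f(x|z)\ge m>0$ for $|x|\le4$.

**Condition (C3).** The parameter $(\alpha,\beta,\eta)$ lies in the set $\Theta$ defined by $\|\alpha\|_\infty\le1$, $\|\beta\|_\infty\le1$, $|\eta|\le1$ and $\beta_n=0$.

The normalizations are those of Qu et al. (2024). The lower bound on $f$ corresponds to their support and density conditions. They allow the bounds to vary with $n$, whereas we hold them fixed. The distribution $F$ and the covariate distribution are unknown and may depend on $n$.

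## 3. Hellinger modulus and estimation

### 3.1 The modulus

Let $\phi(q)=\arcsin\sqrt q$, and let
$$\mathsf h^2(q,q')=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2$$
be the squared Hellinger distance between two Bernoulli distributions. Since $\mathsf h=2\sin\{|\phi(q)-\phi(q')|/2\}$, we have

$$\mathsf h^2(q,q')\le\{\phi(q)-\phi(q')\}^2\le2\mathsf h^2(q,q').\tag{3.1}$$

For distribution functions $F$ and $G$, define

$$\Delta^2(F,G)=\int\{\phi(F(x))-\phi(G(x))\}^2dx,\qquad H_F(t)=\Delta^2(F_t,F).$$

The *modulus* $\omega_F$ is the inverse of $H_F$ on $[0,\infty)$. Thus $\omega_F(1/n)$ is the size of the smallest shift of the index that $n$ dyads can detect. By Lemma 1, it lies between $c/n$ and $C/\sqrt n$.

### 3.2 Estimation methods

**Preparation.** By (C1) and (C3), $A_d=\mathbb I(X_d>0)$ whenever $|X_d|>4$. Independently for each dyad and with probability $1/2$, we replace $X_d$ by a uniform draw from $\{4<|x|\le8\}$ and $A_d$ by $\mathbb I(X_d>0)$. The new data follow (2.1). After adjusting $m$ and $M$, they satisfy $f(x|z)\ge m$ for $|x|\le8$.

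For $k\in[n-1]$, the $k$th *diagonal* is $\{(i,j):j-i\equiv k \pmod n\}$. It contains each sender and each receiver exactly once. Let $\mathcal D_1$ consist of the first $\lfloor3n/4\rfloor$ diagonals and $\mathcal D_2$ of the next $\lfloor n/9\rfloor$. With $L=\lfloor\sqrt n/3\rfloor$, form disjoint batches $\mathcal B_1,\dots,\mathcal B_L$ from the remainder, each of $L$ diagonals.

**A selection rule.** For $q\in[0,1]$, write $q(1)=q$ and $q(0)=1-q$. With $0/0=0$, set

$$g(y;q_0,q_1)=\frac{q_1(y)-q_0(y)}{q_1(y)+q_0(y)},\qquad y\in\{0,1\}.$$

Consider a set of dyads and finitely many candidates $\tau$, each specifying edge probabilities $q_{\tau,d}$ as functions of $(X_d,Z_d)$. Let $T(\tau,\tau')=\sum_dg(A_d;q_{\tau,d},q_{\tau',d})$. We *select* a minimizer of $\max_{\tau'}T(\tau,\tau')$. This is the $\rho$-estimation principle of Baraud, Birgé and Sart (2017), used with the test statistic of Suresh (2021).

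**Step 1: pilot estimator.** Let $\mathcal G_n$ be the set of distribution functions $G$ supported on $n^{-1}\mathbb Z\cap[-1,1]$ for which $\phi\circ G$ takes values in $\{\pi/(2n)\}\mathbb Z$. A candidate is $\tau=(G,a,a',t)$, where

- $G\in\mathcal G_n$, $a,a'\in[-1,1]^n$ and $t\in\mathbb R^p$ with $|t|\le1$;
- every coordinate of $a,a',t$ is a multiple of $\omega_G(1/n)$.

Its edge probabilities are $G(a_i+a'_j+X_d+Z_d^\top t)$. Select $(\widetilde F,\widetilde\alpha,\widetilde\beta,\widetilde\eta)$ using $\mathcal D_1$, and write $\widetilde\omega=\omega_{\widetilde F}$.

**Step 2: degree parameters.** Using the dyads of $\mathcal D_2$ with sender $i$, select $\check\alpha_i$ among $a\in\widetilde\omega(1/n)\mathbb Z\cap[-3,3]$, with edge probabilities $\widetilde F(a+\widetilde\beta_j+X_d+Z_d^\top\widetilde\eta)$. Define $\check\beta_j$ symmetrically.

Let $\bar A_l$ be the mean of $A_d$ over those $d\in\mathcal D_2$ whose fitted index $\widetilde\alpha_i+\widetilde\beta_j+X_d+Z_d^\top\widetilde\eta$ lies in $[l/n,(l+1)/n)$. Take $\bar A_l=0$ if there are none. Put

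$$\widehat\mu=5-\frac1n\sum_{l=-5n}^{5n-1}\bar A_l,\qquad\widehat\alpha_i=\check\alpha_i+\check\beta_n-\widehat\mu,\qquad\widehat\beta_j=\check\beta_j-\check\beta_n.$$

The quantity $\widehat\mu$ restores the normalization $\mathbb E\varepsilon_d=0$. It is a binned special regressor estimator, in the spirit of Lewbel and Schennach (2007).

**Step 3: homophily parameter.** Let $w=\widetilde\omega(K_1/n)$ and $b=w/\lceil wnL\rceil$, and define

$$g_0(y,u)=g\{y;\widetilde F(u-w),\widetilde F(u+w)\},\qquad\bar g(y,u)=\frac1{4w}\int_{-2w}^{2w}g_0(y,u+s)\,ds.$$

For a trial value $t$, assign $d$ to the cell $\ell_d=\lfloor(X_d+Z_d^\top t)/b\rfloor$. Let $\bar Z_d$ be the mean of $Z$ over the dyads in the same batch and cell as $d$, and set

$$S_k(t)=\frac wL\sum_{d\in\mathcal B_k}(Z_d-\bar Z_d)\,\bar g(A_d,\widetilde\alpha_i+\widetilde\beta_j+b\ell_d).$$

Let $\Pi$ be the projection onto the ball $\{t:|t-\widetilde\eta|\le w/4\}$. Starting from $t_0=\widetilde\eta$, run the Robbins–Monro (1951) recursion

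$$t_k=\Pi\Big\{t_{k-1}+\frac{K_2}{k+K_3}S_k(t_{k-1})\Big\},\qquad\widehat\eta=t_L.$$

The constants $K_1,K_2,K_3$ are chosen in Section C. They depend only on $(p,\lambda,m,M)$, which we treat as known.

## 4. Theoretical results

Conditions (C1)–(C3) are assumed throughout. We begin with the upper bounds.

**Theorem 1.** *For every $i\in[n]$ and $x\ge1$,*
$$\mathbb P\big\{|\widehat\alpha_i-\alpha_i|+|\widehat\beta_i-\beta_i|>C\omega_F(x/n)\big\}\le e^{-x}.$$
*Consequently, with probability at least $1-1/n$,*
$$\|\widehat\alpha-\alpha\|_\infty+\|\widehat\beta-\beta\|_\infty\le C\omega_F(\log n/n).$$

**Theorem 2.** *We have $\mathbb E|\widehat\eta-\eta|^2\le C\,\omega_F^2(1/n)/n$.*

In the next two theorems, fix any $F$ and any covariate distribution satisfying (C1) and (C2). The infima range over all estimators, including those that use both distributions.

**Theorem 3.** *For $i\in[n]$ and $1\le x\le\sqrt n$,*
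$$\inf_{\widehat\alpha}\sup_\Theta\mathbb P\big\{|\widehat\alpha_i-\alpha_i|\ge c\,\omega_F(x/n)\big\}\ge e^{-x}/4.$$
*Moreover,*
$$\inf_{\widehat\alpha}\sup_\Theta\mathbb P\big\{\|\widehat\alpha-\alpha\|_\infty\ge c\,\omega_F(\log n/n)\big\}\to1.$$
*The same bounds hold for $\beta_1,\dots,\beta_{n-1}$.*

**Theorem 4.** *We have*
$$\inf_{\widehat\eta}\sup_\Theta\mathbb P\big\{|\widehat\eta-\eta|\ge c\,\omega_F(1/n)/\sqrt n\big\}\ge1/4.$$

The upper and lower bounds match for each $F$ separately. Since $\eta$ enters about $n^2$ dyads, one might have expected the rate $\omega_F(n^{-2})$ in Theorem 4. That rate belongs to a different problem.

**Proposition 1.** *If $F$, $\alpha$ and $\beta$ are all known, the minimax root mean squared error for $\eta$ is of order $\omega_F(n^{-2})$.*

**Remark 1.** Uncertainty in the degree parameters blurs the link at scale $w=\omega_F(1/n)$. The blurred link carries information of order $H_F(w)/w^2=1/(nw^2)$ per dyad, which explains the rate $w/\sqrt n$. This resembles the smoothed Fisher information of Gupta et al. (2022), except that the smoothing here is forced by the nuisance parameters. The proof of Theorem 4 uses both the sender and the receiver effect. Blurring a jump by one uniform variable leaves infinite information, while blurring it by two does not.

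## 5. Applications

### 5.1 Confidence intervals

The modulus can itself be estimated, so the rates translate into valid intervals.

**Proposition 2.** *With probability at least $1-e^{-n}$, we have $\widetilde\omega(x/n)\asymp\omega_F(x/n)$ for all $x\ge1$. For a sufficiently large constant $C_1$, the interval $\widehat\alpha_i\pm C_1\widetilde\omega(x/n)$ covers $\alpha_i$ with probability at least $1-e^{-x}-e^{-n}$.*

### 5.2 Support recovery and testing

Qu et al. (2024) threshold their estimates at order $\sqrt{\log n/n}$. Put $s_n=\omega_F(\log n/n)$ and $\widehat s=C_1\widetilde\omega(\log n/n)$.

**Proposition 3.** *For a sufficiently large $C_1$, the following hold with probability at least $1-2/n$.*

1. *If every nonzero $|\alpha_i|$ exceeds $Cs_n$, then $\{i:|\widehat\alpha_i|>\widehat s\}$ is the support of $\alpha$.*
2. *The test that rejects when $\|\widehat\alpha\|_\infty>\widehat s$ accepts if $\alpha=0$, and rejects if $\|\alpha\|_\infty>Cs_n$.*
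3. *For every set of nodes, the test that rejects when the range of $\widehat\alpha$ over the set exceeds $2\widehat s$ accepts if $\alpha$ is constant there. It rejects if the range of $\alpha$ there exceeds $Cs_n$.*

*Conversely, for some $t\ge cs_n$, the worst-case probability of recovering the support of $\alpha\in\{0,t\}^n$ tends to zero for every procedure, even if $F$ is known.*

The same statements hold for $\beta$.

## 6. Examples

In this section $F$ is fixed, and constants may depend on it. Define the information
$$\mathcal J(F)=\int\frac{F'^2}{F(1-F)},$$
with $\mathcal J(F)=\infty$ if $F$ is not absolutely continuous. The rates are as follows.

| Noise | $H_F(t)$ | One degree parameter | Homophily | Homophily with $F,\alpha,\beta$ known |
|---|---|---|---|---|
| $\mathcal J(F)<\infty$ | $t^2$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |
| Uniform | $t^2\log(1/t)$ | $(n\log n)^{-1/2}$ | $n^{-1}(\log n)^{-1/2}$ | $n^{-1}(\log n)^{-1/2}$ |
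| Centered Beta$(\nu,\nu)$, $0<\nu<1$ | $t^{1+\nu}$ | $n^{-1/(1+\nu)}$ | $n^{-1/2-1/(1+\nu)}$ | $n^{-2/(1+\nu)}$ |
| Any law with an atom | $t$ | $n^{-1}$ | $n^{-3/2}$ | $n^{-2}$ |

The first row follows from $\int(\phi\circ F)'^2=\mathcal J(F)/4$ and Lemma 1. For Beta$(\nu,\nu)$ with $\nu\le1$, the derivative of $\phi\circ F$ at distance $s$ from the nearer endpoint is of order $s^{\nu/2-1}$. Hence $H_F(t)\asymp t^{1+\nu}+t^2\int_t^1s^{\nu-2}ds$. The last row follows from (A.1).

If $H_F(t)/t^2$ is bounded along a sequence $t\downarrow0$, weak compactness gives $\phi\circ F$ a square integrable derivative, so $\mathcal J(F)<\infty$. Therefore $\omega_F(1/n)=o(n^{-1/2})$ whenever $\mathcal J(F)=\infty$. The rates $n^{-1/2}$ and $n^{-1}$ are thus optimal if and only if $\mathcal J(F)<\infty$.

## 7. Conclusions

We found the minimax rates of the directed formation model under every bounded noise distribution, and attained them with one estimator.

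The results concern rates, and we have not optimized constants. Step 1 is an exhaustive search, and we do not know whether it can be replaced by a polynomial-time procedure with the same guarantee. Sparse networks, unbounded noise, and covariates built from node attributes are not covered.

---

# Supplementary Material

## A. Preliminary lemmas

**Lemma 1.** *Let $F$ and $G$ each be supported in an interval of length 2. Write $H=H_F$ and $\omega=\omega_F$.*

1. *$H$ is even, convex and strictly increasing on $[0,\infty)$, and $\sqrt H$ is subadditive. For $k\ge1$ and $u>0$,*
$$kH(t)\le H(kt)\le4k^2H(t),\qquad\omega(ku)\le k\omega(u),\qquad|t|\le\omega(u)\{1+H(t)/u\}.$$
2. *$\omega(u)\ge cu$ for all $u$, and $\omega(u)\le C\sqrt u$ for $u\le1$.*
3. *If $\Delta^2(F,G)\le K/n$, then $\omega_G(x/n)\le(2+8K)\omega_F(x/n)$ for all $x\ge1$.*

*Proof.* Let $\varsigma$ be the measure with distribution function $\phi\circ F$. Its total mass is $\pi/2$. For $t\ge0$,

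$$H(t)=\int\varsigma(x,x+t]^2dx=\iint(t-|y-y'|)_+\,\varsigma(dy)\,\varsigma(dy').\tag{A.1}$$

This gives convexity and $H(t)\le\pi^2t/4$. The Cauchy–Schwarz inequality gives $H(t)\ge\pi^2t^2/\{4(2+t)\}$. Subadditivity holds because $\Delta$ is a translation invariant metric. Parts 1 and 2 follow. Part 3 follows from $|\sqrt{H_F}-\sqrt{H_G}|\le2\Delta(F,G)$ and part 1. ∎

Two consequences will be used. First, the last inequality of part 1 gives

$$\sup_y\sum_{a\in\omega(1/n)\mathbb Z}\exp\{-cnH(a-y)\}\le C.\tag{A.2}$$

Second, let $Z,Z'$ be independent copies of $Z_d$. By (C2), both $\mathbb E|Z^\top\delta|$ and $\mathbb E|(Z-Z')^\top\delta|$ are at least $\lambda|\delta|$. Jensen's inequality and part 1 then give

$$\mathbb EH(Z^\top\delta)\asymp\mathbb EH\{(Z-Z')^\top\delta\}\asymp H(|\delta|).\tag{A.3}$$

The next two lemmas are standard in $\rho$-estimation. We include short proofs.

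**Lemma 2.** *Let $Y\sim\mathrm{Bernoulli}(r)$, $g=g(Y;q_0,q_1)$ and $\mathsf h_k=\mathsf h(r,q_k)$. Then*
$$\mathsf h_0^2/8-6\mathsf h_1^2\le\mathbb Eg\le6\mathsf h_0^2-\mathsf h_1^2/8,\qquad\mathbb Eg^2\le10(\mathsf h_0^2+\mathsf h_1^2).$$

*Proof.* Let $\chi=\sum_y\{q_1(y)-q_0(y)\}^2/\{q_1(y)+q_0(y)\}$. It lies between $\mathsf h^2(q_0,q_1)$ and $2\mathsf h^2(q_0,q_1)$. Under $q_0$, the mean of $g$ is $-\chi/2$ and its second moment is at most $\chi$.

Write $\sqrt{r(y)}=\sqrt{q_0(y)}+e(y)$, where $\sum_ye(y)^2=\mathsf h_0^2$. Since $|g|\le1$,
$$\mathbb Eg\le-\chi/2+2\sqrt\chi\,\mathsf h_0+\mathsf h_0^2\le-\chi/4+5\mathsf h_0^2,\qquad\mathbb Eg^2\le2\chi+2\mathsf h_0^2.$$
Now use $\mathsf h_1^2/2-\mathsf h_0^2\le\chi\le4(\mathsf h_0^2+\mathsf h_1^2)$. The lower bound on $\mathbb Eg$ follows by exchanging $q_0$ and $q_1$. ∎

**Lemma 3.** *Let $r_d=\mathbb P(A_d=1|X_d,Z_d)$ and $D(\tau)=\sum_d\mathbb E\,\mathsf h^2(r_d,q_{\tau,d})$. The selected candidate $\widehat\tau$ satisfies*
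$$\mathbb E e^{cD(\widehat\tau)}\le e^{C\min_\tau D(\tau)}\sum_\tau e^{-cD(\tau)}.$$

*Proof.* Let $\tau_*$ minimize $D$, and let $s=1/160$. Lemma 2 and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb Ee^{sT(\tau_*,\tau)}\le\exp\{7sD(\tau_*)-sD(\tau)/16\}.$$
Put $R=\max_\tau\{T(\tau_*,\tau)+D(\tau)/32\}$. By the definition of $\widehat\tau$ and antisymmetry of $T$,
$$-T(\tau_*,\widehat\tau)\le\max_\tau T(\widehat\tau,\tau)\le\max_\tau T(\tau_*,\tau)\le R.$$
Hence $D(\widehat\tau)/32\le2R$. Finally, bound $\mathbb Ee^{sR}$ by the sum over $\tau$. ∎

## B. Proof of Theorem 1

### B.1 The pilot estimator

Write $\widetilde H=H_{\widetilde F}$.

**Lemma 4.** *With probability at least $1-e^{-n}$, there are $u,v\in[-2,2]$ with the following property. Setting $\alpha_i^*=\alpha_i+u$, $\beta_j^*=\beta_j+v$ and $F^*=F_{-u-v}$,*

$$\sum_i\widetilde H(\widetilde\alpha_i-\alpha_i^*)+\sum_j\widetilde H(\widetilde\beta_j-\beta_j^*)+n\widetilde H(|\widetilde\eta-\eta|)+n\Delta^2(\widetilde F,F^*)\le K_0,\tag{B.1}$$

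*where $K_0$ is a constant. The numbers $u,v$ depend on the data only through $\mathcal D_1$.*

*Proof.* For a candidate $\tau=(G,a,a',t)$, put $u_i=a_i-\alpha_i$, $v_j=a'_j-\beta_j$, $\delta=t-\eta$ and
$$\rho_{ij}=\mathbb E\Delta^2(G_{u_i+v_j+Z^\top\delta},F).$$
The true and candidate probabilities agree for $|X_d|>4$. Integrating over $X_d$ and using (3.1) gives $D(\tau)\asymp\sum_{\mathcal D_1}\rho_{ij}$.

*Approximation.* Let $\phi(G(x))$ be $\phi\{F(\lfloor nx\rfloor/n)\}$ rounded down to a multiple of $\pi/(2n)$. Then $G\in\mathcal G_n$ and
$$\Delta(F,G)\le H_F^{1/2}(1/n)+C/n\le C/\sqrt n.$$
Round the true parameters toward zero on the grid of $G$. This gives $\rho_{ij}\le C/n$, so $\min D\le Cn$.

*Stability.* Take any candidate. If $(i,j)$ and $(k,j)$ lie in $\mathcal D_1$, the triangle inequality through $F$ gives
$$H_G(u_i-u_k)\le2\rho_{ij}+2\rho_{kj}.$$
Any two senders have at least $n/3$ common receivers in $\mathcal D_1$. Choose the sender $k$ with the smallest row sum of $\rho$, and sum over common receivers and over $i$. We obtain $n\sum_iH_G(u_i-u_k)\le CD(\tau)$.

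The same argument applies to receivers, with a reference receiver $l$. The triangle inequality also gives $\mathbb EH_G\{(Z-Z')^\top\delta\}\le4\rho_{ij}$. By (A.3),

$$n\sum_iH_G(u_i-u_k)+n\sum_jH_G(v_j-v_l)+n^2H_G(|\delta|)\le CD(\tau).\tag{B.2}$$

*Counting.* We have $|\mathcal G_n|=\binom{3n}{n}\le8^n$. For each $G$, Lemma 1 shows that there are at most $n^2(Cn)^{p+2}$ choices of $(k,l,a_k,a'_l,t)$. Given these, (B.2) and (A.2) bound the sum of $e^{-cD(\tau)}$ over the remaining coordinates by $C^{2n}$. Thus $\sum_\tau e^{-cD(\tau)}\le e^{Cn}$.

By Lemma 3 and Markov's inequality, the selected candidate has $D\le Cn$ with probability at least $1-e^{-n}$. Take $u=u_k$ and $v=v_l$. Then (B.2) bounds the first three terms of (B.1). For the fourth, average over $\mathcal D_1$ the inequality
$$\Delta^2(G_{u+v},F)\le C\{\rho_{ij}+H_G(u_i-u)+H_G(v_j-v)+H_G(|\delta|)\}.\qquad∎$$

For the rest of Sections B and C, we condition on $\mathcal D_1$ and assume (B.1). The remaining dyads follow (2.1) with parameters $(\alpha^*,\beta^*,\eta)$ and noise distribution $F^*$. This distribution has mean $\mu=u+v$ and support in $[-5,5]$. By Lemma 1,

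$$\widetilde\omega(x/n)\asymp\omega_F(x/n)\quad\text{for all }x\ge1.\tag{B.3}$$

### B.2 The degree parameters

Fix $i$, and put $e_j=\widetilde\beta_j-\beta_j^*+Z^\top(\widetilde\eta-\eta)$. In Step 2, the true and candidate probabilities agree for $|X_d|>6$. Hence
$$D(a)\asymp\sum_j\mathbb E\Delta^2(\widetilde F_{a-\alpha_i^*+e_j},F^*),$$
where the sum has $\lfloor n/9\rfloor$ terms. Each distance differs from $\widetilde H^{1/2}(a-\alpha_i^*)$ by at most $\widetilde H^{1/2}(e_j)+\Delta(\widetilde F,F^*)$. By (B.1), the expected squares of these differences sum to at most $C$. Therefore
$$cn\widetilde H(a-\alpha_i^*)-C\le D(a)\le Cn\widetilde H(a-\alpha_i^*)+C.$$

Since $|\alpha_i^*|\le3$, we have $\min D\le C$. Lemma 3 and (A.2) yield $\mathbb E\exp\{cn\widetilde H(\check\alpha_i-\alpha_i^*)\}\le C$. By (B.3), with probability at least $1-e^{-x}$,

$$|\check\alpha_i-\alpha_i^*|\le C\omega_F(x/n).\tag{B.4}$$

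The same bound holds for $\check\beta_j-\beta_j^*$.

We next bound the error of $\widehat\mu$, noting that $\mu=5-\int_{-5}^5F^*$. Each dyad of $\mathcal D_2$ falls in a given bin with probability at least $m/n$. By Chernoff's bound, every bin contains at least $cn$ dyads, except with probability $Ce^{-cn}$. On this event, Hoeffding's inequality shows that $\widehat\mu$ is within $C\sqrt x/n$ of its mean given the covariates, with probability at least $1-e^{-x}$.

Let $I_d$ and $\widetilde I_d$ be the true and fitted indices, and put
$$\xi_d=|F^*(I_d)-F^*(\lfloor n\widetilde I_d\rfloor/n)|.$$
The conditional mean of $\widehat\mu$ is within $1/n+Cn^{-2}\sum_d\xi_d$ of $\mu$.

The variable $s_d=|I_d-\widetilde I_d|+1/n$ does not involve $X_d$, and $\xi_d\le F^*(I_d+s_d)-F^*(I_d-s_d)$. Thus $\mathbb E\xi_d\le2M\mathbb Es_d$. Lemma 1 and (B.1) now give $\sum_d\mathbb E\xi_d\le Cn^2\widetilde\omega(1/n)$.

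The $\xi_d$ are independent and lie in $[0,1]$. Hence $\sum\xi_d\le2\sum\mathbb E\xi_d+x$ with probability at least $1-e^{-x}$. On the intersection of these events,

$$|\widehat\mu-\mu|\le C\{\widetilde\omega(1/n)+x/n\}\le C\omega_F(x/n).\tag{B.5}$$

Now $\alpha_i=\alpha_i^*+\beta_n^*-\mu$ and $\beta_j=\beta_j^*-\beta_n^*$. So (B.4) and (B.5) give the first bound of Theorem 1, with failure probability $Ce^{-x}+Ce^{-cn}$.

For $x\le c'n$ with $c'$ small, replacing $x$ by $x+C$ reduces this probability to $e^{-x}$. For $x>c'n$ the bound is trivial, because the estimators are bounded and $\omega_F(x/n)\ge c$. The second bound follows from a union bound with $x=2\log n$. ∎

## C. Proof of Theorem 2

Write $H=\widetilde H$, and let $B=nL$ be the batch size. For large $n$, Lemma 1 gives $c/n\le w\le1/3$. Also $b\asymp1/B$ and $b\le Cw/L$, and $w/b$ is an integer.

### C.1 The smoothed score

Let $\psi_0(u)=g_0(1,u)-g_0(0,u)$ and $\psi(u)=\bar g(1,u)-\bar g(0,u)$. Both are nonnegative, and $\bar g(y,u)=0$ for $|u|>2$. Define

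$$\Lambda_0(s)=\int\{g_0(0,u)+\psi_0(u)F^*(u+s)\}\,du,\qquad\Lambda(s)=\int\{\bar g(0,u)+\psi(u)F^*(u+s)\}\,du.$$

The function $\Lambda_0$ is continuous and nondecreasing, and $\Lambda$ is its moving average. Hence
$$\Lambda'(s)=\{\Lambda_0(s+2w)-\Lambda_0(s-2w)\}/(4w).$$

Apply Lemma 2 with $r=F^*(u+s)$ and integrate over $u$. Using (3.1), (B.1) and $H(w)=K_1/n$, we get
$$\Lambda_0(w)\ge(cK_1-CK_0)/n,\qquad\Lambda_0(-w)\le-(cK_1-CK_0)/n.$$
Fix $K_1\ge16K_0$ with $cK_1-CK_0\ge2$. Monotonicity of $\Lambda_0$ then gives

$$\Lambda'(s)\ge1/(nw)\quad\text{for }|s|\le w.\tag{C.1}$$

The same application of Lemma 2 gives, for all $s$,

$$|\Lambda_0(s)|+\int\big[g_0(0,u)^2\{1-F^*(u+s)\}+g_0(1,u)^2F^*(u+s)\big]du\le C\{1/n+H(s)\}.\tag{C.2}$$

In particular, $0\le\Lambda'(s)\le C\{1+nH(s)\}/(nw)$.

We also need to compare lattice sums with integrals. Let $k\ge0$ be integrable, let $\bar k$ be its moving average over $[-2w,2w]$, and let $\Phi$ be bounded and nondecreasing. For any translate $\mathbb U$ of $b\mathbb Z$,

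$$\int\bar k(u)\Phi(u-b)\,du\le b\sum_{u\in\mathbb U}\bar k(u)\Phi(u)\le\int\bar k(u)\Phi(u+b)\,du.\tag{C.3}$$

Indeed, almost every window $[y-2w,y+2w]$ splits into $4w/b$ intervals of length $b$, each containing one point of $\mathbb U$. Compare the sum with the integrals on this window, multiply by $k(y)/(4w)$, and integrate over $y$. The inequalities are reversed for nonincreasing $\Phi$.

### C.2 One batch

By (B.1) and $H(w/4)\ge K_1/(16n)$, the ball in Step 3 contains $\eta$. Fix $t$ in this ball and put $\delta=\eta-t$, so that $|\delta|\le w/2$.

**Lemma 5.** *There are constants $c_0,C_0$ such that*
$$\delta^\top\mathbb ES_k(t)\ge c_0|\delta|^2-C_0w^2/L^2,\qquad\mathbb E|S_k(t)|^2\le C_0(|\delta|^2+w^2/L).$$

*Proof.* Put $e_d=\alpha_i^*+\beta_j^*-\widetilde\alpha_i-\widetilde\beta_j$ and $\kappa_d=1+nH(e_d)$. By (B.1), $\sum H(e_d)\le2K_0$ on each diagonal. Hence $\sum_{\mathcal B_k}\kappa_d\le CB$. Since $H(w/2)\ge K_1/(4n)$, at least half of the dyads in the batch have $|e_d|\le w/2$.

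Write $U_d=\widetilde\alpha_i+\widetilde\beta_j+b\ell_d$ and $G_d=\bar g(A_d,U_d)$. The true index is $U_d+e_d+Z_d^\top\delta+r_d$ with $0\le r_d<b$.

Only cells with $|U_d|\le2$ contribute, and on these $|X_d|\le7$. Each such cell has probability between $mb$ and $Mb$. The law of $Z_d$ given the cell has density between $m/M$ and $M/m$ with respect to its marginal law.

*One dyad.* Let $Z,Z'$ be independent copies of $Z_d$, and put $s=e_d+Z^\top\delta$ and $s'=e_d+Z'^\top\delta$. Define $\Lambda_d$ as $\Lambda$, with $\int\psi(u)F^*(u+s)\,du$ replaced by $b$ times the sum over $u\in\widetilde\alpha_i+\widetilde\beta_j+b\mathbb Z$. By (C.3), $\Lambda(s-b)\le\Lambda_d(s)\le\Lambda(s+b)$. By (C.2),

$$|\Lambda_d(y)-\Lambda(y)|\le Cb\kappa_d/(nw)\quad\text{for }|y-e_d|\le w.\tag{C.4}$$

Let
$$\Gamma_d=\mathrm{Cov}(Z_d,G_d|\ell_d)=\psi(U_d)\,\mathrm{Cov}\{Z_d,F^*(U_d+e_d+Z_d^\top\delta+r_d)\,|\,\ell_d\},$$
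and let $\Gamma_d^0$ be the same expression with $r_d=0$. Monotonicity of $F^*$ gives

$$\mathbb E|\Gamma_d-\Gamma_d^0|\le C\,\mathbb E\{\Lambda_d(s+b)-\Lambda_d(s)\}\le Cb\kappa_d/(nw).\tag{C.5}$$

Express the covariance in $\Gamma_d^0$ through two independent copies drawn from the cell. The product $(s-s')\{F^*(u+s)-F^*(u+s')\}$ is nonnegative, so $\delta^\top\Gamma_d^0\ge0$. The bounds on the conditional density then give

$$\mathbb E|\Gamma_d^0|\le C\,\mathbb E|\Lambda_d(s)-\Lambda_d(s')|\le C(|\delta|+b)\kappa_d/(nw).\tag{C.6}$$

If $|e_d|\le w/2$, then $|s|,|s'|\le w$. In this case (C.1), (C.4) and (C2) give

$$\mathbb E\,\delta^\top\Gamma_d^0\ge c\,\mathbb E\big[(s-s')\{\Lambda_d(s)-\Lambda_d(s')\}\big]\ge\frac{c|\delta|^2-Cb|\delta|\kappa_d}{nw}.\tag{C.7}$$

Finally, $\mathbb EG_d^2$ is at most $M$ times the expectation of
$$b\sum_u\big[\bar g(0,u)^2\{1-F^*(u+s)\}+\bar g(1,u)^2F^*(u+s+b)\big].$$
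Jensen's inequality bounds $\bar g^2$ by the moving average of $g_0^2$. Hence (C.3) and (C.2) yield

$$\mathbb EG_d^2\le C\kappa_d/n.\tag{C.8}$$

*The sum.* Let $N_d$ be the number of dyads of the batch in the cell of $d$. Given $\ell_d$, the variable $N_d-1$ is binomial with $B-1$ trials and success probability of order $1/B$. So $\mathbb E(N_d|\ell_d)\le C$ and $\mathbb E(1-1/N_d\,|\,\ell_d)\ge c$ on contributing cells.

Given all the cell labels, the dyads are independent, and covariates in the same cell have the same law. Therefore
$$\mathbb E\{S_k(t)\,|\,\text{labels}\}=\frac{nw}B\sum_d(1-1/N_d)\Gamma_d.$$
By (C.5), (C.7) and $\delta^\top\Gamma_d^0\ge0$, we obtain $\delta^\top\mathbb ES_k(t)\ge c|\delta|^2-Cb|\delta|$. Since $b\le Cw/L$, this proves the first claim.

Given the labels, different cells contribute independently. The trace of the conditional covariance of $\sum_d(Z_d-\bar Z_d)G_d$ is thus at most $4\sum_dN_d\,\mathbb E(G_d^2|\ell_d)$. By (C.8), its expectation is at most $CB/n$.

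The conditional mean has norm at most $\sum_d|\Gamma_d|$. This is a sum of independent variables with $\mathbb E|\Gamma_d|^2\le4\mathbb EG_d^2$. By (C.5), (C.6) and (C.8), its second moment is at most
$$C\{B(|\delta|+b)/(nw)\}^2+CB/n.$$
Multiplying both bounds by $(nw/B)^2$ proves the second claim. ∎

### C.3 The recursion

Take $K_2=2/c_0$ and $K_3\ge\max(2,C_0K_2/c_0)$. Put $z_k=\mathbb E|t_k-\eta|^2$ and $\nu=k+K_3$, so that $\nu\le CL$. The batch $\mathcal B_k$ is independent of $t_{k-1}$, and projection does not increase the distance to $\eta$. Lemma 5 gives
$$z_k\le(1-2/\nu)z_{k-1}+Cw^2/(L\nu^2).$$
Thus $\nu^2z_k\le(\nu-1)^2z_{k-1}+Cw^2/L$. Summing over $k$ and using $z_0\le w^2$, we get $z_L\le Cw^2/L^2\le Cw^2/n$.

By (B.3), $w\le C\omega_F(1/n)$. The event on which (B.1) fails contributes at most $Ce^{-n}$ to the risk, which is negligible because $\omega_F(1/n)\ge c/n$. ∎

## D. Proofs of the lower bounds

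In this section we use the original data, without the preparation of Section 3.2.

### D.1 Proof of Theorem 3

Let $t=\omega_F\{x/(2Mn)\}$. Then $t\ge c\,\omega_F(x/n)$, and $t\le1$ for large $n$. Compare $\alpha_i=0$ with $\alpha_i=t$, with all other parameters zero.

By (3.1), each affected dyad has Hellinger affinity at least $1-MH_F(t)/2=1-x/(4n)$. The affinity of the whole row is therefore at least $e^{-x/2}$. The sum of the two testing errors is at least half the squared affinity, so their average is at least $e^{-x}/4$. This proves the first claim.

Now take $x=(\log n)/2$, and let $\alpha$ be uniform on $\{0,t\}^n$. The rows are independent testing problems, so any procedure identifies all coordinates with probability at most

$$(1-n^{-1/2}/4)^n\to0.\tag{D.1}$$

This proves the second claim. The argument for $\beta$ uses columns. ∎

### D.2 Two information inequalities

Write $\mathcal J(\xi)$ for the information of the distribution function of a random variable $\xi$. It is invariant under translation and reflection. It is also convex in the distribution, because $(x,y)\mapsto x^2/y$ is convex. Hence adding an independent variable cannot increase $\mathcal J$, and conditioning cannot decrease it on average.

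**Lemma 6.** *Let $\varepsilon\sim F$. Let $\xi$ be independent of $\varepsilon$, with a density supported in an interval of length $t$. Then*
$$\mathcal J(\varepsilon+\xi)\le C\mathcal J(\xi)H_F(t)/t.$$

*Proof.* Assume $\xi\in[0,t]$, with distribution function $K$ and density $k$. The distribution function of $\varepsilon+\xi$ is $\Psi(x)=F(x-t)+R(x)$, where
$$R(x)=\int_{(x-t,x]}K(x-y)F(dy)\le F(x)-F(x-t).$$
The Cauchy–Schwarz inequality gives $\Psi'(x)^2\le R(x)\int(k^2/K)(x-y)F(dy)$. Also $R(x)/\Psi(x)\le1-F(x-t)/F(x)$. Therefore
$$\int\frac{\Psi'^2}\Psi\le\int\frac{k^2}K\cdot\int\Big\{1-\frac{F(y-t)}{F(y+t)}\Big\}F(dy).$$

For every $x\in[y,y+t]$, the last integrand is at most $1-F(x-2t)/F(x+t)$. Averaging over these $x$ bounds the last integral by
$$\frac1t\int\frac{\{F(x+t)-F(x-2t)\}^2}{F(x+t)}\,dx\le\frac{4H_F(3t)}t\le\frac{36H_F(t)}t.$$
Reflection gives the corresponding bound for $\int\Psi'^2/(1-\Psi)$. Add the two bounds. ∎

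**Lemma 7.** *Let $\xi_1,\xi_2$ be independent with densities $f_1,f_2$.*

1. *If $f_1\le P_1$ and $f_2\le P_2$, then*
$$\mathcal J(\xi_1+\xi_2)\le C\min\big[\sqrt{P_1P_2},\;P_1\{1+\log^+(P_2/P_1)\}\big].$$
2. *If both densities are supported in $[0,w]$, then $\mathcal J(\xi_1+\xi_2)\le Cw^{1/3}\|f_1\|_3\|f_2\|_3$.*

*Proof.* Let $k=f_1*f_2$, with distribution function $K$. Then $k\le P_1$, and
$$k(x)^2=2\iint_{s<t}f_1(s)f_2(x-s)f_1(t)f_2(x-t)\,ds\,dt\le2P_1P_2\iint_{s<t}f_1(s)f_2(x-t)\,ds\,dt=2P_1P_2K(x).$$
Hence
$$\int\frac{k^2}K\le\int_0^1\min\big(P_1,\sqrt{2P_1P_2s}\big)\frac{ds}s.$$
By reflection, the same bound holds with $1-K$ in place of $K$. This proves part 1.

For part 2, write $f_l$ as a mixture of the uniform densities on the level sets $\{f_l>s\}$. The weights are $v_l(s)\,ds$, where $v_l(s)$ is the Lebesgue measure of the level set. Convexity and part 1 give
$$\mathcal J(\xi_1+\xi_2)\le C\int v_1^{1/2}\int v_2^{1/2}.$$
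Since $v_l(s)\le\min(w,\|f_l\|_3^3/s^3)$, we have $\int v_l^{1/2}\le3w^{1/6}\|f_l\|_3$. ∎

### D.3 Proof of Theorem 4

**Reduction to a uniform regressor.** Let $Q$ be the law under which $X$ is uniform on $[-4,4]$ and independent of $Z$, with $Z$ having its given marginal law. Consider the experiment in which every dyad is observed $R$ times, with independent noises and independent covariates from $Q$. For a suitable constant $R$, the original data can be simulated from this experiment, as follows.

Observations with $|X|>4$ do not involve the parameters and can be generated directly. The law of $(X,Z)$ given $|X|\le4$ has a density $r\in[8m,M/m]$ with respect to $Q$. Choose $R$ so that
$$\epsilon=\{1-m/(2M)\}^{R-1}\le\min(1/2,8m).$$
Inspect the first $R-1$ replicates in turn, accepting each with probability $\{m/(2M)\}(r-\epsilon)/(1-\epsilon)$. Output the first accepted replicate, or the last replicate if none is accepted. The covariates of the output have density $(r-\epsilon)+\epsilon=r$. It therefore suffices to prove the bound in the replicated experiment.

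We also add to each noise an independent variable $\zeta$ with a smooth density, supported in $[0,n^{-3}]$ and bounded by $Cn^3$. This changes the law of the data by at most $C/n$ in total variation.

**The prior.** Let $w=\omega_F(1/n)$, and let $a_1,\dots,a_n,a'_1,\dots,a'_n$ be independent and uniform on $[0,w]$. Let $Z^{(1)}$ be the first coordinate of $Z$, and put $W=Z^{(1)}-\mathbb EZ^{(1)}$. For $\theta\in[0,w]$, set
$$\eta=(\theta,0,\dots,0)^\top,\qquad\alpha_i=a_i+a'_n-\theta\,\mathbb EZ^{(1)},\qquad\beta_j=a'_j-a'_n.$$
These parameters lie in $\Theta$ for large $n$. An observation $o$ on dyad $(i,j)$ has index $a_i+a'_j+V_o$, where $V_o=X_o+\theta W_o$.

Let $P_\theta$ be the law of the data after integrating out $(a,a')$, and let $I(\theta)$ be its Fisher information. We will show that

$$I(\theta)\le Cn/w^2.\tag{D.2}$$

The mixture likelihood is smooth and nonnegative, so its square root is absolutely continuous in $\theta$. Thus (D.2) bounds the Hellinger distance between $P_0$ and $P_\theta$ by $C\theta\sqrt n/w$. For $\theta=cw/\sqrt n$ with $c$ small, the total variation distance is at most $1/2$, even after $\zeta$ is removed. Le Cam's two-point inequality then proves the theorem.

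**Decomposing the information.** The mixture likelihood depends on $\theta$ only through $V=(V_o)$. Its score is $\sum_oW_o\sigma_o$, where $\sigma_o$ is the derivative of the log-likelihood with respect to $V_o$. Each $\sigma_o$ is a function of $(V,A)$ and vanishes unless $|V_o|\le2$.

Given $(V,A)$, the $W_o$ are independent. When $|V_o|\le2$, the conditional law of $W_o$ is its marginal law, which has mean zero. Hence $I(\theta)\le\sum_o\mathbb E\sigma_o^2$.

Fix an observation $o$ on dyad $(i,j)$. Let $\Psi$ be the conditional distribution function of $\varepsilon_o+\zeta_o-a_i-a'_j$ given all other pairs $(V_{o'},A_{o'})$. Given these pairs and $V_o$, the edge $A_o$ has probability $\Psi(V_o)$. The density of $V_o$ equals $1/8$ on $[-2,2]$, so
$$\mathbb E\sigma_o^2=\mathbb E\mathcal J(\Psi)/8.$$
By convexity, we may bound this by conditioning on more.

First condition on all effects except $a_i,a'_j$, and on the pairs $(V_{o'},A_{o'})$ of all other dyads. Then $a_i$ and $a'_j$ are independent, with densities $f_1$ and $f_2$ on $[0,w]$. These densities are determined by row $i$ and column $j$, respectively. Put
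$$\Xi=w^{1/3}\|f_1\|_3\|f_2\|_3,\qquad k=f_1*f_2.$$
Hölder's inequality gives $\|k\|_\infty\le\|f_1\|_2\|f_2\|_2\le\Xi$.

Next reveal the other replicates on dyad $(i,j)$, together with their thresholds $\varepsilon_{o'}+\zeta_{o'}-V_{o'}$. The thresholds are independent of the preceding variables and have densities at most $1/8$. They cut $[0,2w]$ into at most $R$ intervals, and the edges reveal which interval contains $a_i+a'_j$. Let $\xi=\zeta_o-a_i-a'_j$. There are two cases.

- If there is no cut, nothing is learned. Lemma 7(2) bounds the conditional information of $\xi$ by $C\Xi$.
- A cut occurs with probability at most $Rw$. An interval of $k$-probability $q$ then gives $a_i+a'_j$ a conditional density bounded by $\|k\|_\infty/q$, and this bound is at least 1. Applying Lemma 7(1) to this density and that of $-\zeta_o$ bounds the information by $C\Xi(\log n)/q$. Its average over the intervals is at most $C\Xi\log n$.

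Since $w\log n\le1$, the expected conditional information of $\xi$ is at most $C\mathbb E\Xi$. The variable $\xi$ lies in an interval of length $3w$, and $H_F(3w)\le9/n$. Lemma 6 now gives

$$\mathbb E\sigma_o^2\le\frac{C\,\mathbb E\Xi}{nw}.\tag{D.3}$$

**Bounding the posterior densities.** Condition on the effects other than $a_i,a'_j$. Let $y$ be the pairs $(V_{o'},A_{o'})$ in row $i$ outside dyad $(i,j)$. Let $\varphi_y(s)^2$ be their density when $a_i=ws$, for $s\in[0,1]$. By Bayes' formula,
$$\mathbb E\|f_1\|_3=w^{-2/3}\int\|\varphi_y\|_{L^6[0,1]}^2\,dy.$$

The row contains at most $Rn$ observations. Squared Hellinger distance is subadditive over products, and adding $\zeta$ does not increase it. By (3.1) and convexity of $H_F$,
$$\int\{\varphi_y(s)-\varphi_y(s')\}^2dy\le RnH_F(w|s-s'|)\le R|s-s'|.$$

We use the fractional Sobolev embedding $W^{1/3,2}(0,1)\subset L^6(0,1)$ (Di Nezza et al., 2012, Theorem 6.7). It states that
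$$\|\varphi\|_6^2\le C\Big\{\|\varphi\|_2^2+\int_0^1\!\!\int_0^1\frac{\{\varphi(s)-\varphi(s')\}^2}{|s-s'|^{5/3}}\,ds\,ds'\Big\}.$$
Integrating over $y$ and using $\iint|s-s'|^{-2/3}<\infty$, we get $\mathbb E\|f_1\|_3\le Cw^{-2/3}$. The same bound holds for $f_2$.

Given the other effects, $f_1$ and $f_2$ are independent. Thus $\mathbb E\Xi\le C/w$, and (D.3) gives $\mathbb E\sigma_o^2\le C/(nw^2)$. Summing over the $Rn(n-1)$ observations proves (D.2). ∎

## E. Proofs of Propositions 1–3

*Proof of Proposition 1.* Let $w=\omega_F(n^{-2})$. Select among $t\in w\mathbb Z^p$ with $|t|\le1$, using all dyads and the known $F,\alpha,\beta$. By (A.3), $D(t)\asymp n^2H_F(|t-\eta|)$. Lemma 1 gives $\min D\le C$, $D(t)\ge c(|t-\eta|/w-1)$ and $\sum_te^{-cD(t)}\le C$. By Lemma 3, the selected $\widehat t$ satisfies $\mathbb E\exp(c|\widehat t-\eta|/w)\le C$, which proves the upper bound.

For the lower bound, compare $\eta=0$ with $\eta=(cw,0,\dots,0)^\top$. The squared Hellinger distance is at most $Mn^2H_F(cw)\le Mc$. For small $c$, the two-point inequality applies. ∎

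*Proof of Proposition 2.* The first claim is (B.3). The second follows from it and Theorem 1. ∎

*Proof of Proposition 3.* By Theorem 1 and (B.3), with probability at least $1-2/n$,
$$\|\widehat\alpha-\alpha\|_\infty\le\widehat s\le Cs_n.$$
The three claims follow from the triangle inequality. The converse is (D.1). ∎
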